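# Fuzzy Differences-in-Differences in Continuous Time: When Is a Stable Control Group Unnecessary?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fuzzy difference-in-differences designs, de Chaisemartin and D'Haultfœuille (2018) use a group with a stable treatment rate to identify effects that may differ across groups. I impose any one of their three sets of trend assumptions on every pair of dates in a continuum, with a binary treatment and piecewise smooth, piecewise monotone treatment rates. Link two dates when some group has the same treatment rate at both. The design identifies all switchers' effects if and only if almost every date is connected by links to infinitely many others. For generic analytic rates, it is enough that two groups end where they started. With bounded outcomes and Lipschitz additive trends, I give confidence intervals that are valid in finite samples. If also the links satisfy an expansion condition, treatment rates are known, and dates are finely sampled, the minimax rate for the effect between generic blocks of dates is $N^{-1/(3-\kappa)}$. Here $\kappa\in[0,1]$ is the dimension of the set on which chains of links accumulate. The root-$N$ rate is attained in some designs where no group is ever stable.

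## 1 Introduction

Fuzzy difference-in-differences (DID) compares groups whose treatment rates move by different amounts. De Chaisemartin and D'Haultfœuille (2018), hereafter CD, show that this comparison can have the wrong sign when treatment effects differ across groups. Their remedy is a control group whose treatment rate does not move. That group reveals the time trend. The Wald-DID, time-corrected (TC), and changes-in-changes (CIC) estimands then recover the local average treatment effect (LATE) of the units who switch treatment.

Often no such group exists. Smoking rates, for instance, rose and then fell across birth cohorts of both men and women, with different timing. Working one pair of dates at a time, a researcher must then accept bounds or restrict how effects vary across groups. With many dates, however, a group can return to a rate it had before, and it is a valid control for those two dates. This paper determines exactly what such returns identify.

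I consider a binary treatment, continuous time, and piecewise smooth, piecewise monotone treatment rates. CD's trend assumptions are imposed on every pair of dates. Two dates are linked if some group has the same rate at both, and the class of a date consists of the dates it reaches by chains of links. The first result is that the design identifies all switchers' LATEs if and only if almost every class is infinite. The condition is the same under the DID, TC, and CIC assumptions, and under the last it also gives quantile effects. A stable control group is one way to satisfy it. For generic analytic rates, another is to have two groups whose rates end where they began.

When some classes are finite, I characterize the individual LATEs that remain identified. Under the DID assumptions and bounded marginal effects, I give sharp bounds on the others.

The second main result concerns precision. With bounded outcomes and Lipschitz additive trends, I construct finite-sample confidence intervals. They shrink in every identified design as dates become dense and treatment rates are learned. Now add an expansion condition on the links, known rates, and at least as many dates as observations per cell. The minimax rate for the LATE between generic blocks of dates is then $N^{-1/(3-\kappa)}$, where $N$ is the sample size per group and $\kappa$ is the dimension of the set on which chains accumulate. Two hump-shaped paths can give $\kappa=0$. Three skewed cycles can give a Cantor set, or $\kappa=1$ and hence the rate that a stable control group would deliver.

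Several literatures are related. D'Haultfœuille, Hoderlein, and Sasaki (2023) and de Chaisemartin et al. (2022) learn the trend from units whose continuous treatment is unchanged between the dates compared. Miyaji (2024) assumes instead that trends are parallel absent exposure to an instrument. Comparing observations with equal propensity scores goes back to Ahn and Powell (1993). Das, Newey, and Vella (2003) reduce identification in selection models to uniqueness of an additive decomposition, as I do in a first step. Pan et al. (2024) dispense with instruments by making the outcome equation linear, whereas the trend here is nonparametric. The closest identification arguments are those of D'Haultfœuille and Février (2015) and Torgovitsky (2015), who iterate maps between values of a continuous treatment and use dense or convergent orbits. Here orbits need only be infinite. With two groups, the chains are those used for the Dirichlet problem of the vibrating string (John, 1941) and for sums of function algebras (Marshall and O'Farrell, 1983). To my knowledge, the exact condition and the dimension formula for the rate are new.

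Section 2 gives the identification condition, and Section 3 treats designs that violate it. Section 4 covers estimation and inference. Section 5 works out several designs, and Section 6 concludes. All proofs follow the references.

## 2 Identification

### 2.1 Framework

The data are repeated cross sections or birth cohorts. A unit has a group $G\in\{1,\dots,\bar g\}$, a date $T\in[0,1]$, a binary treatment $D$, and an outcome $Y=Y(D)$. Write $P_{gt}$ and $E_{gt}$ for probability and expectation given $G=g,T=t$, and let $\mu_g(t)=E_{gt}(Y)$. Potential outcomes are integrable under each $P_{gt}$. Until Section 4, the law of $(Y,D)$ under every $P_{gt}$ is known. Lebesgue measure is denoted by $|\cdot|$.

**Assumption 1** (Selection). $D=1\{V\le p_G(T)\}$, where $V$ is uniform on $[0,1]$ given $(G,T)$.

**Assumption 2** (Piecewise monotone paths). Each $p_g:[0,1]\to(0,1)$ is continuous. Finitely many *cut points*, including 0 and 1, divide $[0,1]$ into closed intervals called *laps*. On each lap, each $p_g$ is $C^1$, and is either constant or has a non-zero derivative in the interior.

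Assumption 1 is CD's participation equation with a uniform index. The *path* $p_g$ is the treatment rate of group $g$, and the *design* is the collection of paths. Let $D(s)=1\{V\le p_G(s)\}$. When $p_g(s)\neq p_g(t)$, the LATE of switchers is
$$\Delta_g(s,t)=E_{gt}\big(Y(1)-Y(0)\mid D(s)\ne D(t)\big).$$
Their local quantile treatment effects (LQTEs) are the differences between the quantiles of $Y(1)$ and $Y(0)$ under the same conditioning.

I consider three alternative restrictions on trends. Each is imposed for all $s,t\in[0,1]$, all groups, and $d\in\{0,1\}$.

**Assumption 3** (DID). $E_{gt}(Y(0))-E_{gs}(Y(0))=\gamma(t)-\gamma(s)$ for some function $\gamma$, and
$$E_{gt}(Y(1)-Y(0)\mid D(s)=1)=E_{gs}(Y(1)-Y(0)\mid D(s)=1).$$

**Assumption 4** (TC). $\delta_d(s,t)=E_{gt}(Y(d)\mid D(s)=d)-E_{gs}(Y(d)\mid D(s)=d)$ is the same for all $g$.

**Assumption 5** (CIC). $Y(d)=h_d(U_d,T)$, where $h_d(\cdot,t)$ is an increasing bijection from $\mathbb R$ onto an open interval $\mathcal Y$. The law of $U_d$ given $D(s)=d$ is the same under $P_{gt}$ and $P_{gs}$. The cdf of $Y$ given $(D,G,T)$ is continuous and strictly increasing on $\mathcal Y$.

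These are the conditions behind CD's three estimands. Treatment effects may depend arbitrarily on $G$ and $V$. Imposing the conditions on all pairs of dates is stronger than imposing them on neighboring dates. In general it excludes effects of past exposure, so it is most natural for cohorts.

A parameter is *identified* under one of these assumptions if it takes the same value in any two models that have the given paths, satisfy that assumption, and generate the same data.

### 2.2 Chains of dates with equal treatment rates

Two dates $s$ and $t$ are *linked* if $p_g(s)=p_g(t)$ for some $g$. A *chain* is a finite sequence of links, which may use different groups. The *class* $[t]$ is the set of dates joined to $t$ by a chain. Let
$$\mathcal F=\{t\in[0,1]:[t]\text{ is finite}\}.$$
This set depends only on the treatment rates.

**Theorem 2.1.** *Let Assumptions 1–2 hold.*

1. *If $|\mathcal F|=0$, every $\Delta_g(s,t)$ is identified under each of Assumptions 3, 4, and 5. Under Assumption 5, so are the LQTEs.*
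2. *If $|\mathcal F|>0$, there are dates $s,t$ and two models with these paths that generate the same data, satisfy all of Assumptions 3–5, and give opposite signs to $\Delta_g(s,t)$ for every $g$.*

A chain reveals the trend between its two ends. This alone does not explain the theorem. Without a stable group, classes are countable, so almost no pair of dates is joined by a chain. Classes need not be dense either.

What closes the gap is that potential outcomes have finite means. Under Assumption 3, the difference between two trends compatible with the data is constant on classes. It is also an integral of marginal treatment effects along a piecewise monotone path, so it has finite variation. Such a function takes almost every value only finitely many times. It therefore cannot vary where classes are infinite.

If a group is stable on an interval, the dates in that interval have infinite classes, which gives CD's sufficient condition. If all paths are strictly monotone, every class is a single date and identification fails.

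### 2.3 Designs with reversals

Say that group $g$ *revisits* date $t$ if $p_g(s)=p_g(t)$ for some $s\ne t$. If two groups revisit each date, a chain can always be continued, and it stays in a finite set only by closing on itself. The next result shows that this is exceptional.

Take real-analytic $\bar p_g:[0,1]\to(0,1)$, and perturb them into
$$p_g(t)=\bar p_g(t)+\varepsilon\sum_{j\ge1}\zeta_{gj}\frac{t^j(1-t)}{j!}.$$
The $\zeta_{gj}$ are independent and uniform on $[-1,1]$, and $\varepsilon>0$ is any number small enough to keep the paths in $(0,1)$.

**Theorem 2.2.** *With probability one, the perturbed design has the following property: if almost every date is revisited by at least two groups, then $|\mathcal F|=0$. In particular, $|\mathcal F|=0$ almost surely if $\bar p_g(0)=\bar p_g(1)$ for two groups.*

Thus a temporary expansion of treatment in two groups generically identifies the effects in every group, even though no group is ever stable.

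## 3 Extensions

### 3.1 Identification of a single LATE

Some LATEs can be identified even when $|\mathcal F|>0$. Give the link from $s$ to $t$ through group $g$ the slope $p_g'(s)/p_g'(t)$. For $r'\in[r]$, let $J(r,r')$ be the product of the slopes along a chain from $r$ to $r'$. The proofs show that, after discarding countably many finite classes, $J$ is well defined and non-zero on the others. Let $\mathcal F_0$ contain the earliest date of each remaining finite class. For $s<t$ and $r\in\mathcal F_0$, define the signed count
$$\nu_{st}(r)=\sum_{r'\in[r],\ s\le r'\le t}\operatorname{sign}J(r,r').$$

**Theorem 3.1.** *Let Assumptions 1–2 hold, with $s<t$ and $p_g(s)\ne p_g(t)$. If $\nu_{st}=0$ almost everywhere on $\mathcal F_0$, then $\Delta_g(s,t)$ is identified under each of Assumptions 3–5, as are the corresponding LQTEs under Assumption 5. Otherwise, two models with these paths satisfy all three assumptions, generate the same data, and give $\Delta_g(s,t)$ opposite signs.*

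In particular, it is enough that almost every date between $s$ and $t$ have an infinite class.

### 3.2 Partial identification

Suppose Assumption 3 holds and the marginal effects $E_{gt}(Y(1)-Y(0)\mid V=v)$ are known to lie in a bounded interval $[\underline m,\overline m]$. Take any such model that generates the data, and let $m_g(v)$ be its marginal effects at date 0. For $r\in\mathcal F_0$, let $\mathcal X(r)$ be the compact interval of all $x$ such that
$$m_{g'}(p_{g'}(r'))+\frac{x}{J(r,r')\,p'_{g'}(r')}\in[\underline m,\overline m]\quad\text{for all }g'\text{ and all }r'\in[r].$$

**Theorem 3.2.** *Under Assumptions 1–3 and these bounds on marginal effects, the sharp bounds on $(p_g(t)-p_g(s))\Delta_g(s,t)$, for $s<t$, equal its value in the chosen model plus, respectively,*
$$\int_{\mathcal F_0}\min_{x\in\mathcal X(r)}x\,\nu_{st}(r)\,dr\qquad\text{and}\qquad\int_{\mathcal F_0}\max_{x\in\mathcal X(r)}x\,\nu_{st}(r)\,dr.$$

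## 4 Estimation and inference

Fix two intervals of dates $B_0$ and $B_1$, such as two blocks of cohorts, with a higher treatment rate for group 1 in the second. The target $\Delta$ is the average of $\Delta_1(s,t)$ over $B_0\times B_1$, weighted by the share of switchers $p_1(t)-p_1(s)$.

Fix $\varepsilon_0,L>0$. Consider the models that satisfy Assumption 1, have $Y(d)\in[0,1]$, have $L$-Lipschitz paths with values in $[\varepsilon_0,1-\varepsilon_0]$, and have $p_1(t)-p_1(s)\ge\varepsilon_0$ on $B_0\times B_1$. Throughout this section, $\mathcal M$ is one of two subclasses:

- the DID class, where Assumption 3 holds with an $L$-Lipschitz $\gamma$;
- the TC class, where Assumption 4 holds with $\delta_d(s,t)=\gamma_d(t)-\gamma_d(s)$ and $L$-Lipschitz $\gamma_d$.

No smoothness is imposed on marginal effects.

**Assumption 6** (Sampling). There are $n$ independent draws of $(Y,D)$ for each group and each date $t_k=k/K$, $1\le k\le K$, independently across cells. Estimates $\hat p_g$ are independent of this sample, and the event $\mathcal E=\{\max_g\|\hat p_g-p_g\|_\infty\le\rho\}$ has probability at least $1-\alpha/2$.

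Let $N=nK$. Known paths correspond to $\rho=0$. Otherwise $\hat p_g$ can come from a split sample.

The interval follows the bias-aware construction of Donoho (1994) and Armstrong and Kolesár (2018). Let $X$ collect the cell averages $X_{dgk}$ of $Y1\{D=d\}$. For a vector $\beta$, let $\operatorname{bias}(\beta)$ be the supremum of $|\beta'E(X)-\Delta|$ over the models in $\mathcal M$ whose paths are uniformly within $\rho$ of $\hat p$, or zero if there are none. Let $\hat\beta$ minimize the convex function
$$\ell(\beta)=\operatorname{bias}(\beta)+\|\beta\|_2\sqrt{\log(4/\alpha)/n}.$$
The estimator is $\hat\beta'X$ and the interval is $\hat\beta'X\pm\ell(\hat\beta)$. Neither requires finding chains.

**Theorem 4.1.** *Let Assumptions 2 and 6 hold, and let the true model be in $\mathcal M$.*

1. *For every $n$ and $K$, the interval covers $\Delta$ with probability at least $1-\alpha$.*
2. *If $|\mathcal F|=0$, then on $\mathcal E$ its length is bounded by a non-random quantity that tends to zero as $K\to\infty$ and $\rho\to0$, even with $n=1$.*

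The speed of convergence depends on how chains stretch time. A *link map* is a $C^2$ diffeomorphism $\sigma$ between two compact intervals of dates, with $p_g\circ\sigma=p_g$ for some $g$. A *chain map* is a finite composition of link maps. It is a chain map *at* $t$ if its domain is a neighborhood of $t$ in $[0,1]$.

**Assumption 7** (Expanding design). Some non-empty compact union of classes $\Lambda$ satisfies the following.

1. For each date $t$ and each open set that meets $\Lambda$, some chain map at $t$ sends $t$ into that set.
2. For each $t\in\Lambda$, some chain map $\psi$ at $t$ has $|\psi'(t)|>1$.
3. Either $\Lambda=[0,1]$, or all of the following hold. The set $\Lambda$ is nowhere dense and contains no cut point. No path is constant on a lap. For each $\eta>0$, any two dates of one class at distance at least $\eta$ from $\Lambda$ are joined by at most $k(\eta)<\infty$ links.

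Thus $\Lambda$ is where chains accumulate. Let $\kappa$ be its box dimension. The proof shows that $\kappa$ exists, and that $\kappa=1$ only if $\Lambda=[0,1]$. A group that is always stable gives $\Lambda=[0,1]$.

**Theorem 4.2.** *Let the conditions of Theorem 4.1 and Assumption 7 hold.*

1. *For $N\geq2$ and a constant $C$ free of $(n,K,\rho)$, on $\mathcal E$,*
$$\ell(\hat\beta)\le C\left[N^{-1/(3-\kappa)}+(K^{-1}+\rho)\log N\right].$$
*The logarithm can be dropped if $\kappa=1$.*
2. *Let $\mathcal M(p)$ contain the models in $\mathcal M$ with the given paths. If $\kappa<1$, suppose that the right endpoint of $B_1$ avoids a Lebesgue-null set determined by the paths and the three other endpoints. Then, as $N\to\infty$ with $n\le K$,*
$$\inf_{\hat\Delta}\ \sup_{\mathcal M(p)}E|\hat\Delta-\Delta|\asymp N^{-1/(3-\kappa)}.$$
*The estimator $\hat\beta'X$ with $\rho=0$ attains this rate.*

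To see where the exponent comes from, take $\kappa<1$. Chains carry the two blocks to dates within $h$ of each other near $\Lambda$, where the trend differs by $O(h)$. Only about $Nh^{1-\kappa}$ observations lie that close to $\Lambda$. Equating the bias $h$ with the standard error $(Nh^{1-\kappa})^{-1/2}$ gives the rate. When $\Lambda=[0,1]$, the contrast in the trend is an exact sum of bounded within-group comparisons, so no such trade-off arises.

By part 1, when $n\le K$ the rate is unaffected by estimating the paths if $\rho\log N=O(N^{-1/(3-\kappa)})$. When $\kappa=1$, $\rho=O(N^{-1/2})$ suffices.

## 5 Application: treatment rates that rise and fall

### 5.1 Results with two groups

Call a design *two-humped* if it has two groups with $C^2$ paths, $p_g'$ is positive before a peak $\theta_g$ and negative after it, $0<\theta_1<\theta_2<1$, $p_1(1)>p_1(0)$, and $p_2(1)<p_2(0)$. A *crossing* is a pair $s<t$ that is linked through both groups. It is *transversal* if the two links have different slopes.

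**Theorem 5.1.**

1. *In a two-humped design with finitely many crossings, $|\mathcal F|=0$. If there is exactly one crossing and it is transversal, Assumption 7 holds with $\kappa=0$.*
2. *Let two $C^2$ paths satisfying Assumption 2 be periodic, with periods whose ratio is irrational and whose sum is below one. Suppose $p_1(s)=p_1(t)$ and $|p_1'(s)|>|p_1'(t)|>0$ for some $s,t\in(0,1)$. Then Assumption 7 holds with $\kappa=1$.*

A single rise and fall can therefore identify all LATEs, though at a cube-root rate. Repeated cycles can restore the root-$N$ rate.

### 5.2 Results with three groups

Let three groups follow the same cycle, a third of a period apart:
$$p_g(t)=\frac12+\frac{\sqrt{1-b^2}}4\,\frac{\sin\omega_g(t)}{1-b\cos\omega_g(t)},\qquad\omega_g(t)=4\pi t-\frac{(2g-1)\pi}3,\qquad b=\cos(\pi q).$$
Each rate moves between $1/4$ and $3/4$, and $q\in(0,1/2]$ is the share of time it spends rising.

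**Theorem 5.2.**

1. *If $q=1/2$, then $\mathcal F=[0,1]$.*
2. *If $1/3<q<1/2$, Assumption 7 holds with $\kappa=1$. The same is true for all $C^2$ paths that satisfy Assumption 2 and are sufficiently $C^1$-close to these.*
3. *If $q<1/3$, Assumption 7 holds and $\Lambda$ is a Cantor set. It is the preimage under $t\mapsto e^{4\pi it}$ of the limit set of the group generated by reflections in three symmetric hyperbolic geodesics, each spanning an arc of length $2\pi q$.*

McMullen (1998) studied these groups. For $q=1/6$, Pollicott and Vytnova (2020, Theorem 1.9 and Remark 2.4) show that the dimension is $0.295546\ldots$. Table 1 gives the resulting rates.

**Table 1: Minimax rates in the three-group design, under the conditions of Theorem 4.2**

| Share of time rising | $\Lambda$ | Rate |
|---|---|---|
| $1/3<q<1/2$ | All dates | $N^{-1/2}$ |
| $q<1/3$ | Cantor set of dimension $\kappa<1$ | $N^{-1/(3-\kappa)}$ |
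| $q=1/6$ | Cantor set of dimension $0.2955\ldots$ | $N^{-0.3697\ldots}$ |

## 6 Conclusion

When CD's assumptions hold across a continuum of dates, a stable control group is one case of a weaker requirement. For piecewise monotone paths, that requirement is that almost every date be connected to infinitely many others by equal treatment rates. In expanding designs with bounded outcomes and Lipschitz additive trends, the dimension of the set where those connections accumulate determines the attainable precision.

Three questions remain open. I have not treated non-binary treatments, nor estimation under the CIC assumptions. I also do not know the minimax rate in identified designs that violate Assumption 7, although Theorem 4.1 gives valid and shrinking intervals there.

## Main proofs

The positive constants $c$ and $C$ may depend on the paths and on $(\varepsilon_0,L,B_0,B_1,\alpha)$, but not on $n$, $K$, $\rho$, or the scales introduced below. AC means absolutely continuous.

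Take a group $g$ and two laps, possibly equal, on which $p_g$ is not constant. Their *branch* sends an interior date of the first lap to the interior date of the second with the same value of $p_g$, when there is one. It is a $C^1$ diffeomorphism between open intervals, and its derivative is the slope of the link. Let $S$ be the union of the classes of the cut points. It contains every lap on which a path is constant, and the endpoints of the domain of every branch. Outside $S$, all links are given by branches. Classes are $\sigma$-compact and there are countably many compositions of branches, so $\mathcal F$ and $\mathcal F_0$ are Borel sets.

The dates at which two compositions agree but have different derivatives are isolated. Discard their classes and the finite classes in $S$. This removes countably many dates from $\mathcal F$, and $J$ is well defined on the rest. Enumerate the compositions, and assign each remaining date to the first composition that reaches it from $\mathcal F_0$. A change of variables on each piece gives, for integrable $f$,
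$$\int_{\mathcal F}f=\int_{\mathcal F_0}\sum_{r'\in[r]}f(r')\,|J(r,r')|\,dr.\tag{1}$$

Call $\xi$ a *common factor* if it is AC on $[0,1]$ and constant on each class. For $r\in\mathcal F_0$, let $\bar x(r)=\min_{g,\,r'\in[r]}|J(r,r')p_g'(r')|>0$.

**Lemma 1.**

(a) *If $\xi$ is AC and $\xi^{-1}(y)$ is a union of classes for almost every $y$, then $\xi'=0$ almost everywhere outside $\mathcal F$.*

(b) *If $\xi$ is a common factor and $x=\xi'|_{\mathcal F_0}$, then $\xi'(r')=x(r)/J(r,r')$ for almost every $r\in\mathcal F_0$ and all $r'\in[r]$. For $s<t$,*
$$\xi(t)-\xi(s)=\int_{\mathcal F_0}x\,\nu_{st}.\tag{2}$$

(c) *Every measurable $x$ on $\mathcal F_0$ with $|x|\le A\bar x$, for a constant $A$, arises in this way from a common factor $\xi$. Moreover $\xi=a_g\circ p_g$ for every $g$, with $a_g$ $A$-Lipschitz on $[0,1]$.*

*Proof.* Banach's indicatrix formula states that $\int_E|\xi'|=\int\#(E\cap\xi^{-1}(y))\,dy$ for AC $\xi$ and Borel $E$. With $E=[0,1]$, it shows that almost every level set is finite. A finite union of classes with finitely many elements lies in $\mathcal F$, so taking $E=[0,1]\setminus\mathcal F$ proves (a).

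For (b), differentiate $\xi\circ\psi=\xi$ for each composition $\psi$, and then use (a) and (1).

For (c), note that $J(r,r')p_g'(r')$ is the same at all dates $r'\in[r]$ sharing a value of $p_g$. We may thus set $a_g'(p_g(r'))=x(r)/(J(r,r')p_g'(r'))$, and $a_g'=0$ at all other points. Almost everywhere, $(a_g\circ p_g)'$ then equals $x/J$ on $\mathcal F$ and zero elsewhere, whatever $g$. Choose the constants of integration so that $a_g(p_g(0))=0$. The functions $a_g\circ p_g$ then coincide, so they are constant on classes. $\square$

### Theorem 2.1

**A reduction.** I first show that if all common factors satisfy $\xi(s)=\xi(t)$, then $\Delta_g(s,t)$ is identified, as are the LQTEs under Assumption 5. Consider two models generating the same data, and mark the second with tildes.

Under Assumption 3, normalize $\gamma(0)=0$ and let $M_g(v)=E_{g0}[(Y(1)-Y(0))1\{V\le v\}]$. This function is AC, and so is $M_g\circ p_g$ by Assumption 2. Assumption 3 gives
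$$\mu_g(r)=E_{g0}(Y(0))+\gamma(r)+M_g(p_g(r)),\tag{3}$$
$$(p_g(t)-p_g(s))\Delta_g(s,t)=\mu_g(t)-\mu_g(s)-\gamma(t)+\gamma(s).\tag{4}$$
By (3), $\gamma-\tilde\gamma$ is a common factor. The claim follows from (4).

Under Assumption 4, fix $t$ and write
$$\delta_d(r,t)=E_{gt}(Y(d)\mid D(r)=d)-E_{gr}(Y\mid D=d).\tag{5}$$
The first term is an AC function of $p_g(r)$, and the second is observed. Hence $r\mapsto\delta_d(r,t)-\tilde\delta_d(r,t)$ is a common factor. It vanishes at $t$, so it vanishes at $s$. The claim follows from
$$(p_g(t)-p_g(s))\Delta_g(s,t)=E_{gt}[Y-Y(D(s))]=\mu_g(t)-\mu_g(s)-\sum_dP_{gs}(D=d)\,\delta_d(s,t).\tag{6}$$

Under Assumption 5, take $d=1$. The case $d=0$ follows on replacing $V$ by $1-V$. Let $H_g(v,u)=P_{g0}(V\le v,U_1\le u)$ and $\varphi_r=\tilde h_1(\cdot,r)^{-1}\circ h_1(\cdot,r)$. Then
$$H_g(p_g(r),u)=P_{gr}(Y\le h_1(u,r),D=1)=\tilde H_g(p_g(r),\varphi_r(u)).$$
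Since $\tilde H_g(p_g(r),\cdot)$ is strictly increasing, $\varphi_r(u)$ is constant on classes. Fix $u$, and let $\xi(r)=\tilde H_1(\min p_1,\varphi_r(u))$. Suppose $\varphi_r(u)\ge\varphi_{r'}(u)$, and put $v=p_1(r)$ and $v'=p_1(r')$. Both $H_1$ and $\tilde H_1$ are 1-Lipschitz in $v$, so
$$0\le\xi(r)-\xi(r')\le\tilde H_1(v,\varphi_r(u))-\tilde H_1(v,\varphi_{r'}(u))\le H_1(v,u)-H_1(v',u)+|v-v'|\le2|v-v'|.$$
Thus $\xi$ is a common factor, and $\varphi_s(u)=\varphi_t(u)$ for every $u$. The two models therefore share the map $Q=h_1(\cdot,t)\circ h_1(\cdot,s)^{-1}$. As in CD, the cdf of $Y(1)$ among switchers is
$$\frac{P_{gt}(Y\le y,D=1)-P_{gs}(Q(Y)\le y,D=1)}{p_g(t)-p_g(s)},$$
so it is identified.

**Proof of 1.** If $|\mathcal F|=0$, all common factors are constant by Lemma 1(a).

**Proof of 2.** By (1), $|\mathcal F_0|>0$. Lemma 1(c) with $x=\bar x$ gives a non-constant $\xi=a_g\circ p_g$ with $|a_g'|\le1$. Let $F$ and $f$ be the logistic cdf and density, so that $|f'|\le f$. For $|\epsilon|\le1$, set $Y(d)=U_d+\epsilon\xi(T)$. Given $G=g$, $V=v$, and any date, let $U_0$ and $U_1$ be independent, with $U_d$ having density
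$$f(u+\epsilon a_g(v))+\epsilon(v-1+d)\,a_g'(v)\,f'(u+\epsilon a_g(v)).$$
Integration gives
$$P_{gt}(U_1\le u,V\le v)=vF(u+\epsilon a_g(v)),\qquad P_{gt}(U_0\le u,V>v)=(1-v)F(u+\epsilon a_g(v)).$$
So $Y$ has cdf $F$ given $(D,G,T)$, whatever $\epsilon$, and Assumptions 3–5 hold. The marginal effect is $-\epsilon a_g'(v)$, and therefore
$$(p_g(t)-p_g(s))\Delta_g(s,t)=-\epsilon(\xi(t)-\xi(s)).$$
Choose $s,t$ with $\xi(s)\ne\xi(t)$, which forces $p_g(s)\ne p_g(t)$ for all $g$, and take $\epsilon=\pm1$. $\square$

### Theorem 2.2

Almost surely the paths are analytic and non-constant, so Assumption 2 holds and classes are countable. Form a bipartite graph. Its vertices are the dates and the pairs $(g,v)$ such that $p_g$ takes the value $v$ at least twice. Date $t$ is adjacent to $(g,p_g(t))$ whenever that pair is a vertex. The components correspond to the classes. A cycle yields distinct dates $r_1,\dots,r_k$ and groups with $g_i\ne g_{i+1}$ such that
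$$p_{g_i}(r_i)-p_{g_i}(r_{i+1})=0,\qquad i=1,\dots,k\pmod k.$$

Fix $k$ and the groups, and condition on the $\zeta_{gj}$ with $j>k$. At distinct interior dates, polynomial interpolation lets the remaining coefficients vary the values $p_g(r_i)$ independently. The value $p_{g_i}(r_i)$ appears only in equation $i$. So the system is a submersion in the coefficients. By the parametric transversality theorem, for almost all coefficients, zero is a regular value of this map from $k$ dates to $\mathbb R^k$. Its solutions are then isolated. Cycles through 0 or 1 lie in two classes. Hence, almost surely, only countably many classes contain a cycle.

Any other finite component is a tree. Since the pairs $(g,v)$ have degree at least two, it contains a date of degree at most one. Such a date is revisited by at most one group. If those dates form a null set, so does the union of their classes, because $S$ is countable and branches preserve null sets. This proves the first claim.

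If $p_g(0)=p_g(1)$, every value strictly between the extremes of $p_g$ is taken at least twice. The perturbation leaves $p_g(0)$ and $p_g(1)$ unchanged, so the second claim follows. $\square$

### Theorem 3.1

If $\nu_{st}=0$ almost everywhere, combine (2) with the reduction above. Otherwise, apply Lemma 1(c) with $x=\bar x\operatorname{sign}\nu_{st}$. Then $\xi(t)>\xi(s)$ by (2), and the construction in the proof of Theorem 2.1(2) applies. $\square$

### Theorem 3.2

For any other compatible model, $\xi=\gamma-\tilde\gamma$ is a common factor, and (3) gives $\xi'=(\tilde m_g-m_g)(p_g)\,p_g'$. By Lemma 1(b), $\xi'(r)\in\mathcal X(r)$ almost everywhere on $\mathcal F_0$. The bounds follow from (2) and (4).

Conversely, take a measurable selection $x(r)\in\mathcal X(r)$. It satisfies $|x|\le(\overline m-\underline m)\bar x$. With $\xi$ and $a_g$ as constructed in Lemma 1(c), the functions $\tilde m_g=m_g+a_g'$ lie in $[\underline m,\overline m]$. In each cell, draw $(Y,D)$ from its observed law. Draw $V$ uniformly on $[0,p_g(t)]$ if $D=1$, and on $(p_g(t),1]$ otherwise. Set $Y(d)=Y+(d-D)\tilde m_g(V)$. This model generates the data and satisfies Assumption 3 with trend $\gamma-\xi$. Selecting endpoints of $\mathcal X(r)$ attains the bounds, and convex combinations attain all values between them. $\square$

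### Theorem 4.1

**Proof of 1.** Condition on $\hat p$. On $\mathcal E$, the bias is at most $\operatorname{bias}(\hat\beta)$. The estimator is a sum of independent terms whose squared ranges sum to at most $2\|\hat\beta\|_2^2/n$. By Hoeffding's inequality, it deviates from its mean by more than the second term of $\ell$ with probability at most $\alpha/2$.

**A bound on the length.** Call a bounded function $v$ *balanced for* $g$ if $\int v\,(a\circ p_g)=0$ for all bounded measurable $a$. A *decomposition* of a mean-zero function $f$ with costs $(A_0,A_1,A_2)$ is an identity $f=\sum_gv_g+e$ in which $v_g$ is balanced for $g$ and
$$\Big|\int e\,\xi\Big|\le A_0\operatorname{Lip}(\xi)\ \text{ for all Lipschitz }\xi,\qquad\sum_g\|v_g\|_1\le A_1,\qquad\sum_g\|v_g\|_2\le A_2.$$

Let $w=1_{B_1}/|B_1|-1_{B_0}/|B_0|$. Let $w_1=\bar p\,1_{B_1}/|B_1|-p_11_{B_0}/|B_0|$, where $\bar p$ is the average of $p_1$ on $B_0$, and let $w_0=w-w_1$. All three have mean zero and bounded variation. By (4) and (6),
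$$\Delta\int wp_1=\int w\mu_1-\int w\gamma\quad\text{(DID)},\qquad\Delta\int wp_1=\int w\mu_1-\sum_d\int w_d\gamma_d\quad\text{(TC)}.\tag{7}$$
I claim that if $w$, $w_0$, and $w_1$ have decompositions with costs $(A_0,A_1,A_2)$, then on $\mathcal E$,
$$\ell(\hat\beta)\le C\left[A_0+(1+A_1)(K^{-1}+\rho)+(1+A_2)N^{-1/2}\right].\tag{8}$$

It suffices to exhibit one $\beta$, which may depend on the true paths. Write $\langle f\rangle_k=\int_{t_{k-1}}^{t_k}f$ and $\bar Y_{gk}=X_{0gk}+X_{1gk}$. In the DID class, take
$$\beta'X=\Big(\sum_k\langle w\rangle_k\bar Y_{1k}-\sum_{g,k}\langle v_g\rangle_k\bar Y_{gk}\Big)\Big/\int wp_1.$$
In the TC class, replace the second sum by $\sum_{d,g,k}\langle v_{dg}\rangle_kX_{dgk}/P_{gt_k}(D=d)$, where the $v_{dg}$ decompose $w_d$. By Cauchy–Schwarz, $\|\beta\|_2\le C(1+A_2)/\sqrt K$.

Consider any model entering $\operatorname{bias}(\beta)$. On $\mathcal E$, its paths are within $2\rho$ of $p$. By (3), for $t\in[t_{k-1},t_k]$,
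$$\tilde E(\bar Y_{gk})=\tilde\gamma(t)+a_g(p_g(t))+O(K^{-1}+\rho)$$
for a 1-Lipschitz $a_g$. In the TC class, (5) with final date 0 gives the same expansion for $\tilde E(X_{dgk})/P_{gt_k}(D=d)$, with $\tilde\gamma_d$ and a $(1/\varepsilon_0)$-Lipschitz $a_{dg}$. Balance removes the terms in $a_g$ or $a_{dg}$, and $e$ contributes $O(A_0)$. The function $\tilde\mu_1$ is $C$-Lipschitz, and replacing $\tilde p_1$ by $p_1$ in (7) changes the target by $O(\rho)$. This proves (8).

**Proof of 2.** By (8), it suffices to decompose any bounded mean-zero $f$ with arbitrarily small $A_0$. One may take $A_0=\|\int_0^\cdot e\|_1$. If this cannot be made small, the Hahn–Banach theorem in $L^1$ gives a Lipschitz $\xi$ that is orthogonal to all balanced functions but not to $f$.

For a uniform date, $\xi-E(\xi\mid p_g)$ is balanced, so it vanishes almost everywhere. By continuity, $\xi$ is invariant under every branch and constant on every lap where a path is constant. Links not given by branches occur only at values that $p_g$ takes at cut points. The dates involved form finitely many points and such laps, so $\xi$ takes finitely many values on them. All other level sets of $\xi$ are unions of classes. By Lemma 1(a), $\xi$ is constant, contradicting $\int f\xi\ne0$. $\square$

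### Theorem 4.2

For a chain map $\psi$ and a function $u$ supported in its domain, let $\psi_*u=(u/|\psi'|)\circ\psi^{-1}$, extended by zero. If $\sigma$ is a link map of group $g$, then $u-\sigma_*u$ is balanced for $g$. Telescoping gives
$$u-\psi_*u=\sum_gv_g,\qquad v_g\text{ balanced for }g,\qquad\|v_g\|_j\le C_\psi\|u\|_j\quad(j=1,2,\infty).\tag{9}$$

I also use bounded distortion. Suppose maps from a finite family of $C^2$ maps with $|\tau'|\ge\lambda>1$ are applied successively to an interval. The lengths of the images grow geometrically, so they have a bounded sum. Since $\log|\tau'|$ is Lipschitz, the derivative of the composition varies on the interval by at most a constant factor.

**Proof of 1 when $\Lambda=[0,1]$.**

Choose finitely many chain maps $\tau_j$ with $|\tau_j'|\ge\lambda>1$ such that the relative interiors of their domains cover $[0,1]$. Let $\eta$ be a Lebesgue number of this cover, and $(\chi_j)$ a subordinate Lipschitz partition of unity. Set $\mathcal Lf=\sum_j(\tau_j)_*(\chi_jf)$.

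Let $\operatorname{TV}$ denote total variation after extension by zero, so that $\|f\|_\infty\le\operatorname{TV}(f)$. Monotone changes of variable preserve variation. The product rule applied to $f\chi_j/|\tau_j'|$ then gives $\operatorname{TV}(\mathcal Lf)\le\lambda^{-1}\operatorname{TV}(f)+C\|f\|_1$, as in Lasota and Yorke (1973). Since $\|\mathcal Lf\|_1\le\|f\|_1$,
$$\operatorname{TV}(\mathcal L^kf)\le\lambda^{-k}\operatorname{TV}(f)+C_1\|f\|_1\quad\text{for all }k.\tag{10}$$

Let $\mathcal D$ be the span of all $u-\psi_*u$ with $u$ of bounded variation. I show that $\mathcal D$ is $L^1$-dense among mean-zero functions, using the expansion argument of Shub and Sullivan (1985). If $\phi\in L^\infty$ annihilates $\mathcal D$, then $\phi\circ\psi=\phi$ almost everywhere for each chain map. Suppose $E=\{\phi>y\}$ has positive measure. Take a small interval in which the complement of $E$ has relative measure at most $\epsilon$, and apply maps $\tau_j$ until its length reaches $\eta$. By bounded distortion, the relative measure is then at most $C\epsilon$. Letting $\epsilon\to0$ and extracting a limit gives an interval almost entirely contained in $E$. By Assumption 7(1), every date has a neighborhood that a chain map sends into this interval. So $E$ has full measure and $\phi$ is constant. Density follows from the Hahn–Banach theorem.

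The mean-zero functions with $\operatorname{TV}(f)\le1$ form a compact subset of $L^1$. Each is therefore within $L^1$ distance $1/(4C_1)$ of one of finitely many $f_i\in\mathcal D$. Fix $k$ with $\lambda^{-k}(1+\max_i\operatorname{TV}(f_i))\le1/4$. By (10), the mean-zero function $f^+=\mathcal L^k(f-f_i)$ has $\operatorname{TV}(f^+)\le1/2$. By (9),
$$f-f^+=f_i+\sum_{j<k}(I-\mathcal L)\mathcal L^j(f-f_i)$$
is a sum of balanced functions bounded by a constant that does not depend on $f$. Repeat with $2f^+$ and sum the geometric series. Every mean-zero function of bounded variation thus has a decomposition with $e=0$. Now (8) gives the result, without a logarithm.

**Proof of 1 when $\Lambda$ is nowhere dense.**

*Step 1: an expanding map.* Write $B(x,r)=(x-r,x+r)$. Since $\Lambda$ is compact and nowhere dense, it is covered by the interiors of finitely many disjoint compact intervals, each carrying a chain map with derivative at least $\lambda>1$ in absolute value. Together these maps define a map $\tau$, and $\tau t\in\Lambda$ if and only if $t\in\Lambda$. Choose $\eta$ so that each $B(x,\eta)$, $x\in\Lambda$, lies in one of the intervals.

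For $x\in\Lambda$ and $k\ge0$, let $\psi_{x,k}$ be the inverse branch of $\tau^k$ on $B(\tau^kx,\eta)$ that sends $\tau^kx$ to $x$. Let $I_{x,k}$ be its image, and let $r_{x,k}=|(\tau^k)'(x)|^{-1}$. By bounded distortion,
$$|\psi_{x,k}'|\asymp r_{x,k},\qquad B(x,c\,r_{x,k})\subset I_{x,k}\subset B(x,Cr_{x,k}).\tag{11}$$
The ratio $r_{x,k+1}/r_{x,k}$ lies in $[c,1/\lambda]$, so these intervals occur at every scale.

*Step 2: the size of $\Lambda$.* This step adapts the implicit method of Falconer (1997, Chapter 3). Let $\mathcal N(E,r)$ be the least number of intervals of length $r$ that cover $E$, and let $\mathcal N(r)=\mathcal N(\Lambda,r)$. Fix a finite $\eta/2$-net $\mathcal Z$ of $\Lambda$. For each $z\in\mathcal Z$, Assumption 7(1) splits $\Lambda$ into finitely many pieces that chain maps send into $\Lambda\cap B(z,\eta/2)$. Hence $\mathcal N(\Lambda\cap B(x,\eta),r)\asymp\mathcal N(r)$, uniformly in $x\in\Lambda$. By (11), it follows that $\mathcal N(\Lambda\cap B(x,r),rr')\asymp\mathcal N(r')$ for $r,r'\le1$.

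Summing over a maximal $r$-separated subset of $\Lambda$ gives $\mathcal N(rr')\asymp\mathcal N(r)\mathcal N(r')$. So $\log\mathcal N(2^{-j})$ is additive in $j$ up to a bounded error, and Fekete's lemma puts it within a constant of a linear function. Writing $\Lambda^r$ for the $r$-neighborhood of $\Lambda$,
$$\mathcal N(r)\asymp r^{-\kappa},\qquad|\Lambda^r|\asymp r^{1-\kappa}.\tag{12}$$
At least a fixed share of each $B(x,\eta)$ lies outside $\Lambda$, and by (11) the same is true of each $I_{x,k}$. So $\Lambda$ has no density point. Hence $|\Lambda|=0$ and $\kappa<1$.

*Step 3: counting inverse branches.* For a large constant $A\geq2$, $z\in\Lambda$, and $r\le A$, let
$$\mathcal T_z(r)=\{(x,k):x\in\Lambda,\ \tau^kx=z,\ r/A\le r_{x,k}\le Ar\}.$$
The corresponding intervals $I_{x,k}$ have bounded overlap. Indeed, $t\in I_{x,k}$ implies $|(\tau^k)'(t)|\asymp1/r$, which allows boundedly many $k$, and $t$ and $k$ determine $x$. These intervals have length of order $r$ and lie in $\Lambda^{Cr}$. So (12) gives $\#\mathcal T_z(r)\le Cr^{-\kappa}$.

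Now fix $h\le1$. For $y\in\Lambda$, choose $k$ with $r_{y,k}\asymp h$, and $z\in\mathcal Z$ within $\eta/2$ of $\tau^ky$. Then $x=\psi_{y,k}(z)$ is within $Ch$ of $y$, and $(x,k)\in\mathcal T_z(h)$ if $A$ is large enough. By (12), some $z\in\mathcal Z$ therefore has $\#\mathcal T_z(h)\ge ch^{-\kappa}$. Fix this $z$ and write $\mathcal T=\mathcal T_z(h)$.

*Step 4: the decomposition.* Let $f$ be bounded with mean zero. By Assumption 7(1), compactness, and (9), we can move $f$ into $B(z,\eta)$ at bounded cost. So assume it is supported there. Define
$$e=\frac1{\#\mathcal T}\sum_{(x,k)\in\mathcal T}(\psi_{x,k})_*f,\qquad u=\frac1{\#\mathcal T}\sum_{(x,k)\in\mathcal T}\sum_{j=1}^k(\psi_{\tau^{k-j}x,\,j})_*f.$$
Since $\tau\circ\psi_{y,j}=\psi_{\tau y,j-1}$, the sums telescope to $f=(\tau_*u-u)+e$. Each term of $e$ has mean zero and lives on an interval of length $O(h)$. Hence $A_0\le Ch$.

Collect terms to write $u=\sum_{(y,j)}\pi_{y,j}(\psi_{y,j})_*f$. A pair $(x,k)$ contributes to $\pi_{y,j}$ only if $r_{y,j}\ge h/A$ and $(x,k-j)\in\mathcal T_y(h/r_{y,j})$. By Step 3, $\pi_{y,j}\le Cr_{y,j}^\kappa$. By bounded overlap, the terms with $r/2<r_{y,j}\le r$ sum to a function bounded by $Cr^{\kappa-1}$ and supported in $\Lambda^{Cr}$. By (12), its $L^1$ norm is $O(1)$ and its $L^2$ norm is $O(r^{-(1-\kappa)/2})$. Summing over dyadic $r\ge h/A$ and applying (9) gives
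$$A_0\le Ch,\qquad A_1\le C\log(2/h),\qquad A_2\le Ch^{-(1-\kappa)/2}.$$
Take $h=N^{-1/(3-\kappa)}$ in (8).

**Proof of 2.**

With $\rho=0$, the risk of $\hat\beta'X$ is at most $C\ell(\hat\beta)$ throughout $\mathcal M(p)$. Since $n\le K$ gives $K^{-1}\le N^{-1/2}$, the upper bound follows from part 1.

For the lower bound, I use the two-point inequality (Tsybakov, 2009, Theorem 2.2). If two models have bounded Kullback–Leibler divergence, the minimax risk is at least a constant times the distance between their parameters. In the first model, both potential outcomes are Bernoulli$(1/2)$ given $(G,T,V)$. When $\kappa=1$, the second model raises the mean of $Y(1)$ by $N^{-1/2}/4$, which suffices. From now on, let $\kappa<1$ and let $\operatorname{dist}(t)$ be the distance from $t$ to $\Lambda$.

*Step 1: a function that is constant on classes.* Each date has finitely many links. By Assumption 7(3), each class has finitely many dates outside any neighborhood of $\Lambda$. Fix $t^*\notin\Lambda$ in the interior of $B_0$. Then $\Omega=[0,1]\setminus(\Lambda\cup S\cup[t^*])$ is an open union of classes with full measure.

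Take a compact interval $I\subset\Omega$. Let $\chi$ be Lipschitz with values in $[0,1]$, equal to zero outside $I$ and to one on its middle third. Set
$$\xi_0(t)=\max_{s\in[t]}\chi(s).$$
A composition of branches defined at one point of $I$ is defined on all of $I$, because the successive images of $I$ avoid $S$. On each set $\{\operatorname{dist}\ge\eta'\}$, Assumption 7(3) thus makes $\xi_0$ the maximum of finitely many Lipschitz functions $\chi\circ\psi^{-1}$ with compact support in $\Omega$. In particular, $\xi_0$ vanishes near the cut points and near $t^*$.

The average $\bar\xi$ of $\xi_0$ over $B_0$ is therefore below one. Write $B_1=[b_0,b_1]$. The function $b_1\mapsto\int_{b_0}^{b_1}(\xi_0-\bar\xi)$ is strictly increasing on the middle third of $I$, so it has at most one zero there. Countably many such middle thirds cover $\Omega$. Hence, for almost every $b_1$, we can choose $I$ so that $\int w\xi_0\ne0$.

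*Step 2: truncation.* Let $t\notin\Lambda$ be close to $\Lambda$, with nearest point $x\in\Lambda$. By (11), there is $k$ with $B(x,2\operatorname{dist}(t))\subset I_{x,k}$ and $r_{x,k}\asymp\operatorname{dist}(t)$. The interval $B(t,\operatorname{dist}(t))$ misses $\Lambda$, and so does its image under $\tau^k$. Hence $\operatorname{dist}(\tau^kt)\ge c$. Since $\xi_0=\xi_0\circ\tau^k$ near $t$, we get $|\xi_0'|\le C/\operatorname{dist}$ almost everywhere.

Let $\operatorname{dist}_g(t)$ be the distance from $p_g(t)$ to $p_g(\Lambda)$. We have $p_g^{-1}(p_g(\Lambda))=\Lambda$, and $|p_g'|\ge c$ near $\Lambda$. So $\operatorname{dist}_g\asymp\operatorname{dist}$. The functions
$$\xi_g=\xi_0\cdot\min(h,\operatorname{dist}_g)$$
are therefore Lipschitz uniformly in $h$, lie in $[0,h]$, and equal $h\xi_0$ outside $\Lambda^{Ch}$. Each $\xi_g$ depends on $t$ only through $p_g(t)$, and vanishes on a fixed neighborhood of the cut points. Inverting $p_g$ lap by lap gives $\xi_g=a_g\circ p_g$, with $a_g$ bounded and Lipschitz on $[0,1]$, uniformly in $h$.

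*Step 3: the second model.* Given $(G,T,V)=(g,t,v)$, let $Y(d)$ be Bernoulli with mean
$$\tfrac12+\epsilon\big[\xi_1(t)-a_g(v)-(v-1+d)\,a_g'(v)\big].$$
For a small fixed $\epsilon$, these means lie in $[1/4,3/4]$, and the model belongs to both the DID and the TC class, with trend $\epsilon\xi_1$. Integrating over $v$ gives
$$E_{gt}(Y\mid D=d)=\tfrac12+\epsilon(\xi_1(t)-\xi_g(t)),\qquad\Delta\int wp_1=-\epsilon\int w\xi_1=-\epsilon h\Big(\int w\xi_0+o(1)\Big)$$
as $h\to0$. Take $h=N^{-1/(3-\kappa)}\ge1/K$. The observed laws differ only at dates in $\Lambda^{Ch}$, and by (12) at most $CKh^{1-\kappa}$ sampled dates lie there. Each observation at those dates contributes $O(h^2)$ to the divergence. The total is $O(Nh^{3-\kappa})=O(1)$, while the two values of $\Delta$ differ by at least $ch$. $\square$

### Theorem 5.1

**Proof of 1.** The links define decreasing maps $\sigma_2:[0,\theta_2]\to[\theta_2,1)$ and $\sigma_1:[\theta_1,1]\to(0,\theta_1]$. So $\phi=\sigma_1\circ\sigma_2$ is strictly increasing and maps $[0,\theta_2]$ into $(0,\theta_1)$. Its fixed points correspond to the crossings, and every other point has an infinite orbit. Dates after $\theta_2$ are linked one-to-one to dates before $\theta_1$. Hence $\mathcal F$ is finite.

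With a single crossing, the iterates of $\phi$ converge uniformly to its fixed point $x$, and transversality gives $\phi'(x)<1$. Take $\Lambda=\{x,\sigma_2x\}$. Iterating $\sigma_1$ and $\sigma_2$ gives Assumption 7(1), and $\phi^{-1}$ and its conjugate by $\sigma_2$ give 7(2). Call a link forward if it applies $\sigma_1$ or $\sigma_2$. In a chain without repeated dates, a forward link can only be followed by a forward link. So the two ends of the chain are forward iterates of a common date, and uniform convergence gives 7(3).

**Proof of 2.** Translations by either period are link maps. On a subinterval of $(0,1)$ whose length is the sum of the periods, they generate an irrational rotation. Every date can be translated into that subinterval, so Assumption 7(1) holds with $\Lambda=[0,1]$. For 7(2), move close to $s$ by translations, and then apply the link map from $s$ to $t$. $\square$

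### Theorem 5.2

Place date $t$ at the point $e^{4\pi it}$ of the unit circle. Every point has a representative in $(0,1)$. The level sets of $p_g$ are the orbits of an involution $R_g$ of the circle. So the classes are the preimages of the orbits of $\Gamma=\langle R_1,R_2,R_3\rangle$, and the elements of $\Gamma$ lift to chain maps at every date.

If $q=1/2$, the $R_g$ are Euclidean reflections generating a group of order six. This proves 1.

Let $q<1/2$. Up to a constant factor, $\sin\omega/(1-b\cos\omega)$ is the slope of the line from $(1/b,0)$ to $(\cos\omega,\sin\omega)$. So, in the coordinate $\omega_g$, $R_g$ is the inversion with center $(1/b,0)$ that preserves the circle. It is the hyperbolic reflection in the geodesic spanning the arc $\{\cos\omega_g>b\}$, on which $p_g$ rises. Its derivative
$$|R_g'|=\frac{1-b^2}{1-2b\cos\omega_g+b^2}$$
exceeds one exactly on that arc.

**Proof of 2.** The three open arcs cover the circle, which gives Assumption 7(2). For any point $z$, composing expanding reflections yields $\psi_k\in\Gamma$ with $|\psi_k'(z)|\to\infty$. An isometry $\psi$ of the hyperbolic disc has $|\psi'(z)|=(1-|a|^2)/|z-a|^2$, where $a=\psi^{-1}(0)$. Hence $\psi_k^{-1}(0)\to z$. Along a subsequence, $\psi_k^{-1}(y)\to z$ for all points $y$ of the circle except at most one. Every orbit has at least two points, so every orbit is dense. This gives 7(1) with $\Lambda=[0,1]$.

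For nearby paths, fix $\eta$ such that every interval shorter than $\eta$ is uniformly expanded by one of finitely many link maps. Fix also finitely many chain maps that between them send every date into the middle third of every interval of length $\eta$. Every link used can be taken to end at an interior date and to avoid the turning points of its group. To do so, omit reflections that fix the current point, and make shifts by $1/2$ through a group that is not turning. By the inverse function theorem, these finitely many maps persist under small $C^1$ changes of the paths. In the perturbed design, any small interval can be expanded to length at least $\eta$, and every date can be sent into the interior of its image. Reversing the expansion gives 7(1), and 7(2) is preserved.

**Proof of 3.** The closed arcs are disjoint, so $\Gamma$ is a Schottky reflection group. I use the standard properties of such groups (see McMullen, 1998). The limit set is an invariant Cantor set inside the three open arcs. It lies in the closure of every orbit, and $\Gamma$ acts properly discontinuously on its complement. Let $\Lambda$ be its preimage. The statement on orbits gives Assumption 7(1), and the derivative formula gives 7(2). The cut points correspond to the ends of the arcs and to the point $1$, all outside the open arcs. Proper discontinuity then gives 7(3). $\square$
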